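\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{parskip}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\states}{\mathbb S}
\newcommand{\ADAPT}{\textsf{ADAPT}\xspace}
\newcommand{\NONADAPT}{\textsf{NONADAPT}\xspace}
\newcommand{\OFFLINE}{\textsf{OFFLINE}\xspace}

\title{Discrete Stochastic Submodular Maximization:\\Non-Adaptive vs.\ Best Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the adaptivity gap for maximizing a stochastic monotone submodular function under state-independent constraints. Hellerstein, Kletenik, and Lin bounded this gap by $\frac1\tau$ for independent binary states, where $\tau$ is the smallest probability of any state of any item. We prove their theorem in a few lines, without analyzing a decision tree: the feasible set with the highest best-case utility earns at least a $\tau$ fraction of that utility in expectation. The proof allows any finite number of states and arbitrary correlations between items. It also shows that the optimal non-adaptive solution is within a factor $\tau$ of the optimal offline solution, and this factor is tight.
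\end{abstract}

\section{Introduction}

In stochastic submodular maximization, each of $n$ items has a random state, which we learn by testing the item. Constraints limit what we may test, and our utility is a monotone submodular function of the test results. An adaptive solution may look at earlier results before choosing its next test, while a non-adaptive solution fixes its tests in advance. The adaptivity gap measures how much expected utility is lost by fixing them.

The main theorem of Hellerstein, Kletenik, and Lin~\cite[Theorem~1]{HKL} states that this gap is at most $\frac1\tau$ when the states are binary and independent and the constraints do not depend on the states. Here $\tau$ is the smallest state probability. Their proof, and the later proofs of related bounds, follow an optimal decision tree and account for a loss at each step.

We show that the tree can be ignored. No solution ever earns more than the utility of the best feasible set under its most favorable states. So we test that set. Each of its items turns out in its favorable state with probability at least $\tau$. By monotonicity the other items do no harm, and by submodularity the favorable ones keep at least their share of the best-case utility. Linearity of expectation finishes the proof.

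Section~\ref{sec:main} contains the complete argument, which relies only on the definitions in Section~\ref{sec:prelims}. Section~\ref{sec:offline} records its consequences for the offline solution.

\section{Preliminaries and Definitions}
\label{sec:prelims}

We use the model of~\cite{HKL}. Write $[k]=\{1,\ldots,k\}$, with $[0]=\varnothing$. The set of items is $[n]$, and $\states$ is a finite set of states. The true states form a random vector $x\in\states^n$, and
\[ \tau=\min_{i\in[n],\,s\in\states}\Pr[x_i=s]. \]
We assume $\tau>0$, since otherwise the bound $\frac1\tau$ is vacuous. Unlike~\cite{HKL}, we do not require the $x_i$ to be independent.

A \emph{utility function} is a map $g:(\states\cup\{*\})^n\to\R_{\ge0}$, where $*$ marks an untested item. For $S\subseteq[n]$ and $a\in\states^n$, let $g(S,a)$ be the value of $g$ on the vector that equals $a$ on $S$ and $*$ elsewhere. Thus $g(S,a)$ depends on $a$ only through the coordinates in $S$. We write
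\[ g_0=g(*,\ldots,*),\qquad g_{S,a}(i)=g(S\cup\{i\},a)-g(S,a). \]
We assume that $g$ is \emph{monotone} and \emph{submodular}, which mean, respectively, that
\[ g_{S,a}(i)\ge0\qquad\text{and}\qquad g_{S,a}(i)\ge g_{T,a}(i) \]
for all $a\in\states^n$, $S\subseteq T\subseteq[n]$, and $i\notin T$.

A \emph{state-independent constraint} is a nonempty family of permitted sequences of distinct items, the same family for every outcome $x$. A set is \emph{feasible} if it is the set of items of a permitted sequence. Cardinality, matroid, and knapsack constraints are examples.

On every outcome, a solution must test a permitted sequence. If $Q$ is the set tested, the solution earns $g(Q,x)$. A \emph{non-adaptive} solution uses one fixed sequence. An \emph{adaptive} solution chooses each test from the results seen so far. An \emph{offline} solution sees all of $x$ before choosing. The largest expected utilities of the three kinds of solution satisfy
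\[ \NONADAPT\le\ADAPT\le\OFFLINE, \]
and the \emph{adaptivity gap} is $\ADAPT/\NONADAPT$.

\section{Related Work}
\label{sec:related}

Hellerstein et al.~\cite{HKL} prove their bound by collapsing a decision tree into a chain from the bottom up. At each node they keep one of the two child chains, and a case analysis charges the resulting loss to that node. For matroid constraints, and under a stronger monotonicity assumption, Asadpour and Nazerzadeh~\cite{AN} had obtained a gap of $\frac{e}{e-1}$.

For prefix-closed constraints and items that are either active or inactive, Gupta, Nagarajan, and Singla~\cite{GNS} proved a gap of at most $3$. Bradac, Singla, and Zuzic~\cite{BSZ} improved this to the optimal value $2$ and allowed many states. Theirs is the simplest earlier argument that we know of for a bound of this kind. It samples a root-leaf path using one copy of the states, evaluates the path on an independent copy, and inducts on the tree after contracting both sampled states of the root item. Tang~\cite{Tang} adapted this induction to dependent items, obtaining a bound in terms of a measure of their dependence. Table~\ref{tbl:proofs} compares the proofs of~\cite{HKL,BSZ} with ours.

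\begin{table}[ht]
\centering
{\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
 & Hellerstein et al.~\cite{HKL} & Bradac et al.~\cite{BSZ} & \textbf{This paper}\\\hline
Set tested & collapsed tree & random path & best-case set\\\hline
Analysis & tree recursion, cases & tree induction, two samples & telescoping sums\\\hline
States & binary, independent & finite, independent & finite, any joint law\\\hline
Domain of utility & partial assignments & all sets of item-state pairs & partial assignments\\\hline
Guarantee & $\tau\cdot\ADAPT$ & $\frac12\cdot\ADAPT$ & $\tau\cdot\OFFLINE$\\\hline
\end{tabular}}
\caption{Proofs of adaptivity gaps under general constraints}
\label{tbl:proofs}
\end{table}

When $\tau<\frac12$, the constant $2$ of~\cite{BSZ} is better than $\frac1\tau$, and our argument does not recover it. On the other hand, their proof evaluates the utility on sets containing two states of the same item. The utilities of~\cite{HKL} need not have any monotone submodular extension to such sets (Example~\ref{ex:extension}), so that proof does not apply verbatim here.

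The tools in our proof are known. A random subset that contains each element with probability at least $p$ retains, in expectation, a $p$ fraction of the value of a nonnegative monotone submodular set function. This sampling inequality appears in Maehara and Yamaguchi~\cite[Lemma~3.3]{MY}, and we reproduce the standard telescoping proof given there. An earlier form is in Feige, Mirrokni, and Vondr\'ak~\cite[Lemma~2.2]{FMV}, and the weights used go back to Edmonds~\cite{Edmonds}. Testing a solution that would be optimal if all items were active is also a common device in optimization with queries; see~\cite{MY} and its references. Our contribution is to apply the sampling inequality to the items that \emph{agree with a best-case assignment}, and to observe that this alone proves the theorem of~\cite{HKL}. We have not seen this derivation elsewhere.

\section{An Adaptivity Gap from the Best Case}
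\label{sec:main}

In this section we prove the main theorem. Its last sentence, specialized to independent binary states, is Theorem~1 of~\cite{HKL}.

\begin{theorem}\label{thm:main}
For every monotone submodular utility function and every state-independent constraint, $\NONADAPT\ge\tau\cdot\OFFLINE$. In particular, the adaptivity gap is at most $\frac1\tau$.
\end{theorem}

\begin{proof}
Choose a feasible set $Q$ and an assignment $a\in\states^n$ that together maximize $g(Q,a)$. No solution earns more than $g(Q,a)$ on any outcome, so it suffices to show that $\E[g(Q,x)]\ge\tau\, g(Q,a)$.

Number the items so that $Q=[k]$, and let $w_i=g_{[i-1],a}(i)$ for $i\in Q$. These weights are nonnegative by monotonicity, and their sum telescopes to $g(Q,a)-g_0$. Let $A=\{i\in Q: x_i=a_i\}$. On every outcome,
\[
g(Q,x)\;\ge\; g(A,x)\;=\;g(A,a)\;=\;g_0+\sum_{i\in A}g_{A\cap[i-1],a}(i)\;\ge\; g_0+\sum_{i\in A}w_i,
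\]
where the four steps use monotonicity, the definition of $A$, telescoping, and submodularity. Each $i\in Q$ lies in $A$ with probability at least $\tau$, and $g_0\ge0$, so
\[
\E[g(Q,x)]\;\ge\; g_0+\tau\bigl(g(Q,a)-g_0\bigr)\;\ge\;\tau\, g(Q,a).\qedhere
\]
\end{proof}

The proof in~\cite{HKL} finds its chain among the root-leaf paths of any given decision tree. Ours gives this too: take $(Q,a)$ to be the tests and results leading to a leaf of largest utility, with $a$ arbitrary outside $Q$.

\section{The Gap Between \NONADAPT and \OFFLINE}
\label{sec:offline}

In this section we compare Theorem~\ref{thm:main} with the two offline bounds of~\cite{HKL}, which are
\[
\ADAPT\ge(1-e^{-\tau})\,\OFFLINE
\qquad\text{and}\qquad
\NONADAPT\ge\tau\left(1-\tfrac1e\right)\OFFLINE.
\]
The first is for a cardinality constraint. The second is for Stochastic Max Coverage, where in addition each item-state pair covers a set of elements and the utility counts the elements covered. Theorem~\ref{thm:main} raises both factors to $\tau$, for all state-independent constraints. This comparison concerns optimal values only: the first bound of~\cite{HKL} is achieved by a polynomial-time greedy algorithm, whereas finding a best-case set is NP-hard in general.

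The factor $\tau$ is the best possible.

\begin{proposition}\label{prop:tight}
Fix $0<\tau\le\frac12$. For Stochastic Max Coverage with independent binary states, both $\OFFLINE/\ADAPT$ and $\OFFLINE/\NONADAPT$ can be arbitrarily close to $\frac1\tau$. With correlated binary states and a knapsack constraint, so can $\ADAPT/\NONADAPT$.
\end{proposition}

Examples~\ref{ex:offline} and~\ref{ex:correlated} in the appendix prove the two statements.

\appendix

\section{Appendix: Proof of Proposition~\ref{prop:tight}}

The first example is a pared-down version of the one in the appendix of~\cite{HKL}.

\begin{example}\label{ex:offline}
Take $m$ independent binary items, each in state $1$ with probability $\tau$, and allow at most one test. There is a single element to cover, and an item covers it exactly when the item is in state $1$. Then $\NONADAPT=\ADAPT=\tau$. The offline solution succeeds whenever some item is in state $1$, so $\OFFLINE=1-(1-\tau)^m$, which tends to $1$ as $m\to\infty$.\qed
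\end{example}

\begin{example}\label{ex:correlated}
Give each item of Example~\ref{ex:offline} cost $1$, and let the budget be $1$. For each item add a twin of cost $0$, which always has the same state and covers nothing. The smallest state probability is still $\tau$. A feasible set contains at most one original item, so $\NONADAPT=\tau$. An adaptive solution can test all the twins and then test an original item in state $1$, if there is one. Hence $\ADAPT=1-(1-\tau)^m$, which again tends to $1$.\qed
\end{example}

\section{Appendix: A Utility with No Monotone Submodular Extension}

The last example justifies the distinction between the two models made in Section~\ref{sec:related}. Extension questions of this type were studied for bisubmodular functions by Singh, Guillory, and Bilmes~\cite{SGB}.

\begin{example}\label{ex:extension}
Take two binary items. Let $g(*,*)=0$ and $g(1,1)=2$, and let $g=1$ on all other partial assignments. A first test always gains $1$ and a second test gains $0$ or $1$, so $g$ is monotone and submodular.

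Let $u_s$ and $v_s$ stand for the first and second item in state $s$. Suppose that a monotone submodular set function $f$ on $\{u_0,u_1,v_0,v_1\}$ agrees with $g$ on all partial assignments. In the list $u_1,v_0,u_0,v_1$, each element after the first has marginal value $0$ given its predecessor alone. By submodularity, the whole list has value at most $f(\{u_1\})=1$. By monotonicity, it has value at least $f(\{u_1,v_1\})=2$, a contradiction.\qed
\end{example}

\end{document}
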